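\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\trace}{trace}

\title{A Short Proof of the Covariance Test\\ for $H_\infty$ Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian model of an uncertain transfer function can be used in robust control
when its realizations are bounded and analytic outside the unit disk. Devonport,
Seiler, and Arcak derived a covariance test for this property from Driscoll's
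zero-one law and an entropy criterion for boundedness. We give a short,
self-contained proof that uses neither and needs a weaker hypothesis. Suppose
that a mean-zero Gaussian process has a continuous Hermitian covariance that is
dominated by the $H_2$ kernel and satisfies their logarithmic increment bound on
the unit circle. Then a subsequence of its Fej\'er means converges uniformly,
almost surely, to an $H_\infty$ version of the process. We also show that their
summability condition for stationary processes characterizes BIBO stability and
is not necessary for the $H_\infty$ property.
\end{abstract}

\section{Introduction}

Gaussian processes serve as priors in system identification, both for impulse
responses \citep{PD} and for transfer functions \citep{LC}. Robustness analysis
asks more of such a prior than regression does, since almost every function
drawn from it has to describe a causal system with finite gain. \citet{DSA22}
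named processes with this property \emph{$H_\infty$ processes}. Their main
general theorem is a test with two conditions on the covariance: a logarithmic
bound for increments on the unit circle, and a bound on traces of Gramian
matrices outside it.

Their proof assigns one substantial theorem to each condition. After $H_2$ is
identified as a reproducing kernel Hilbert space, the trace condition is passed
to the zero-one law of \citet{Driscoll}, a result developed further by
\citet{LB}, \citet{Steinwart}, and \citet{KS26}. The increment condition is
passed to \citet[Theorem 1.4.1]{AT}, which rests on the entropy bound of
\citet{Dudley}. The lemma of \citet{GRR} offers another route to this second
step. On either route, one must still identify the process on the circle with
the boundary values of the $H_2$ function outside it. The later paper of
\citet[Theorem 2.4]{DSA23} has a different argument, but it assumes a covariance
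that is analytic across the circle. We know of no other proof of the original
test.

Here we prove the test by summing one series of random polynomials
(Theorem~\ref{thm:main} and Corollary~\ref{cor:dsa}). At each point of the
circle, the $N$th Fej\'er mean of the process has root-mean-square error
$O((\log N)^{-(1+\alpha)/2})$, where $\alpha>0$ comes from the increment
condition. Taking the supremum of a Gaussian polynomial of degree less than $N$
costs a factor $O(\sqrt{\log N})$. The product of these two bounds is summable
along $N=2^{2^m}$, so these means converge uniformly, and boundedness,
analyticity, and the correct boundary values all follow at once. The proof
requires no zero-one law, Hardy space theory, covering numbers, or sample
continuity theorem. It applies to mean-zero processes with continuous
covariance, and it replaces the trace condition by a weaker one that is also
necessary. As with any test based on covariances, the conclusion concerns a
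version of the process, or the process itself when it is separable.

The ingredients are classical. The estimate for random polynomials is a Gaussian
form of the inequality of \citet{SZ}, which we obtain by the usual power trick
for the inequality of \citet{Nikolskii}. Doubly exponential blocks come from the
theory of random Fourier series with independent coefficients
\citep[Chapters 6--7]{Kahane}, and they do the work that chaining does in the
entropy bound. \citet{Ibragimov} derived sample regularity from embedding
theorems. Closest in method are \citet{OS}, who use de la Vall\'ee Poussin sums
to obtain continuity conditions for periodic processes. What we add is the
observation that the Gramian condition is needed only to make such approximants
polynomials in $z^{-1}$. A single approximation argument then replaces both
halves of the earlier proof.

Sections~\ref{sec:notation} and~\ref{sec:prelim} fix notation and definitions.
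Section~\ref{sec:main} contains the proof, followed by remarks on its
hypotheses. Section~\ref{sec:stationary} applies the same tools to the second
theorem of \citet{DSA22}, on stationary processes, and corrects one direction of
it.

\section{Notation}
\label{sec:notation}

We write $j$ for the imaginary unit and $X^*$ for the entrywise complex
conjugate of $X$. Let $E=\{z:|z|>1\}$ and $\bar E=\{z:|z|\ge1\}$. The space
$H_\infty$ consists of the bounded functions on $\bar E$ that are analytic on
$E$. For a function $g$ we put $\norm{g}_\infty=\sup_{z\in\bar E}|g(z)|$, while
for a random variable $X$ and finite $p$ we put $\norm{X}_p=(\E|X|^p)^{1/p}$.
Integrals are over $\theta\in[-\pi,\pi]$, with $d\mu=d\theta/2\pi$. For
Hermitian matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Complex Gaussian Processes}

A \emph{z-domain process} is a family $\{f(z)\}_{z\in\bar E}$ of complex random
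variables on a complete probability space. It is \emph{Gaussian} if the real and
imaginary parts of its values are jointly Gaussian. All our processes have mean
zero. Their \emph{Hermitian} and \emph{complementary covariances} are
\[
  k(z,w)=\E[f(z)f(w)^*],\qquad \tilde k(z,w)=\E[f(z)f(w)].
\]
When $k$ is continuous, $z\mapsto f(z)$ is a continuous map into $L^2(\Prob)$,
and we understand integrals of $f$ as Riemann integrals in that space. Such
integrals are mean-square limits of linear combinations of values of $f$, so
they are jointly Gaussian when $f$ is Gaussian.

We need one estimate for Gaussian variables. If $U$ is a real mean-zero Gaussian
and $p\ge2$ is even, then $\E U^p=(p-1)!!\,\norm{U}_2^p\le p^{p/2}\norm{U}_2^p$.
For a complex mean-zero Gaussian $X=U+jV$, the triangle inequality in $L^{p/2}$
gives $\norm{X}_p^2\le\norm{U}_p^2+\norm{V}_p^2$, and therefore
\begin{equation}
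  \label{eq:moment}
  \norm{X}_p\le\sqrt p\,\norm{X}_2 .
\end{equation}

\subsection{$H_\infty$ Processes and Their Versions}

\begin{definition}
A z-domain process is an \emph{$H_\infty$ process} if almost all of its
realizations belong to $H_\infty$. A \emph{version} of $f$ is a process $F$ such
that $\Prob(F(z)=f(z))=1$ for every $z\in\bar E$.
\end{definition}

The statement in \citet{DSA22} does not mention versions, but some such
convention is unavoidable.

\begin{example}
Let $U$ be uniform on $[2,3]$, and let $f(z)$ equal $1$ when $z=U$ and $0$
otherwise. This process is a version of the zero process. It is thus Gaussian
with $k=\tilde k=0$, although none of its realizations is analytic.
\end{example}

The customary way to exclude this example is to take $f$ \emph{separable}: there
is a countable set $S\subset\bar E$ such that, almost surely, the graph of $f$
lies in the closure of the graph of $f|_S$. If $F$ is a version of a separable
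$f$ and has continuous realizations, then almost surely $f=F$ on $S$, and hence
on all of $\bar E$.

\section{Constructing an $H_\infty$ Version}
\label{sec:main}

For $z\in E$, let $v_z=(1,z^{-1},z^{-2},\dots)\in\ell^2$. The inner products of
these vectors form the \emph{$H_2$ kernel}
\[
  r(z,w)=\langle v_z,v_w\rangle=\frac{zw^*}{zw^*-1}.
\]
Fix a dense sequence $z_1,z_2,\dots$ of distinct points of $E$, and let $K^n$
and $R^n$ be the $n\times n$ Gramians with entries $k(z_l,z_m)$ and
$r(z_l,z_m)$. We say that $k$ is \emph{dominated} by $r$ if there is a finite
$M$ such that
\begin{equation}
  \label{eq:dom}
  K^n\preceq M R^n\qquad\text{for all }n.
\end{equation}
This is the ordering of kernels studied by \citet{Aronszajn}. Its only role in
the proof is to supply an impulse response.

\begin{lemma}
\label{lem:series}
If $k$ is continuous and satisfies~\eqref{eq:dom}, then there is a bounded
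sequence $h_0,h_1,\dots$ in $L^2(\Prob)$ such that
\begin{equation}
  \label{eq:series}
  f(z)=\sum_{n=0}^\infty h_nz^{-n},\qquad z\in E.
\end{equation}
The series converges in $L^2(\Prob)$, uniformly on compact subsets of $E$.
\end{lemma}

\begin{proof}
Condition~\eqref{eq:dom} says that
$\norm{\sum_l c_lf(z_l)}_2^2\le M\norm{\sum_l c_lv_{z_l}}_{\ell^2}^2$ for all
finite complex linear combinations. Hence $v_{z_l}\mapsto f(z_l)$ extends to a
bounded linear map $T:\ell^2\to L^2(\Prob)$, which we take to be zero on the
orthogonal complement of the $v_{z_l}$. Put $h_n=Te_n$, where $e_0,e_1,\dots$ is
the standard basis. Then $\norm{h_n}_2\le\sqrt M$, so the series
$Tv_z=\sum_nh_nz^{-n}$ converges as stated. Its sum agrees with $f$ at each
$z_l$, and by continuity throughout $E$.
\end{proof}

Next we bound the gain of a finite impulse response filter whose taps are
Gaussian. The taps may be correlated in any way.

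\begin{lemma}
\label{lem:poly}
Let $p\ge2$ be even, and let $Q$ be a polynomial in $z^{-1}$ of degree less than
$2^p$ with jointly Gaussian, mean-zero coefficients. Then
\[
  \E\norm{Q}_\infty\le4\sqrt p\,\max_{|z|=1}\norm{Q(z)}_2 .
\]
\end{lemma}

\begin{proof}
The polynomial $Q^p$ has at most $p2^p\le4^p$ coefficients. Each is a Fourier
coefficient of $Q(e^{j\theta})^p$, so its modulus is at most
$\int|Q(e^{j\theta})|^p\,d\mu$. Since $|z^{-1}|\le1$ on $\bar E$,
\[
  \norm{Q}_\infty^p\le4^p\int|Q(e^{j\theta})|^p\,d\mu .
\]
Take expectations, apply~\eqref{eq:moment}, and use
$\E\norm{Q}_\infty\le(\E\norm{Q}_\infty^p)^{1/p}$.
\end{proof}

These two facts suffice for the main result.

\begin{theorem}
\label{thm:main}
Let $f$ be a mean-zero Gaussian z-domain process whose Hermitian covariance is
continuous on $\bar E\times\bar E$ and satisfies~\eqref{eq:dom}. Suppose that
for some $C,\alpha>0$ and $\delta\in(0,1)$,\footnote{The angles are arbitrary
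real numbers. A bound for angles in $[-\pi,\pi]$ implies this one with $4C$ in
place of $C$, by splitting an increment at the point $-1$.}
\begin{equation}
  \label{eq:log}
  \E|f(e^{j\theta})-f(e^{j\phi})|^2
  \le\frac{C}{\bigl|\log|\theta-\phi|\bigr|^{1+\alpha}}
  \qquad\text{whenever }0<|\theta-\phi|<\delta .
\end{equation}
Then $f$ has a version $F$ whose realizations belong to $H_\infty$ and are
continuous on $\bar E$, and $\E\norm{F}_\infty<\infty$. In particular, if $f$ is
separable, then $f$ itself is an $H_\infty$ process.
\end{theorem}

\begin{proof}
The Fej\'er kernel
\[
  \Phi_N(\theta)=\sum_{|n|<N}\Bigl(1-\frac{|n|}{N}\Bigr)e^{jn\theta}
  =\frac{\sin^2(N\theta/2)}{N\sin^2(\theta/2)}
\]
is nonnegative, has $\int\Phi_N\,d\mu=1$, and is at most $\pi^2/(N\theta^2)$ for
$0<|\theta|\le\pi$. Integrating~\eqref{eq:series} term by term gives
\[
  F_N(z):=\sum_{n=0}^{N-1}\Bigl(1-\frac nN\Bigr)h_nz^{-n}
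  =\int\Phi_N(\theta)f(ze^{j\theta})\,d\mu
\]
for $z\in E$, and by mean-square continuity for all $z\in\bar E$. The
coefficients $h_n=2^n\int f(2e^{j\theta})e^{jn\theta}\,d\mu$ are jointly
Gaussian with mean zero.

Write $\Delta_z(t)=\max_{|\theta|\le t}\norm{f(ze^{j\theta})-f(z)}_2$. Splitting
the integral at $|\theta|=N^{-1/4}$, we obtain
\begin{equation}
  \label{eq:error}
  \norm{F_N(z)-f(z)}_2\le\Delta_z(N^{-1/4})+\pi^2N^{-1/2}\Delta_z(\pi).
\end{equation}
By continuity, the right side tends to zero for every $z\in\bar E$.
By~\eqref{eq:log}, it is $O((\log N)^{-(1+\alpha)/2})$ uniformly on $|z|=1$.

Now take $N_m=2^{2^m}$. For $m\ge1$, the polynomial $Q_m=F_{N_m}-F_{N_{m-1}}$
has degree less than $N_m$, and $\norm{Q_m(z)}_2=O(2^{-m(1+\alpha)/2})$
uniformly on $|z|=1$. Lemma~\ref{lem:poly} with $p=2^m$ gives, for a constant
$C'$,
\[
  \E\sum_{m=1}^\infty\norm{Q_m}_\infty
  \le C'\sum_{m=1}^\infty2^{m/2}\,2^{-m(1+\alpha)/2}
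  =C'\sum_{m=1}^\infty2^{-m\alpha/2}<\infty .
\]
Thus, almost surely, $F_{N_m}$ converges uniformly on $\bar E$. Call the limit
$F$, and set $F=0$ on the exceptional event. As a uniform limit of polynomials
in $z^{-1}$, the function $F$ is bounded and continuous on $\bar E$ and analytic
on $E$. Moreover,
$\E\norm{F}_\infty\le\E\norm{F_{N_0}}_\infty+\E\sum_m\norm{Q_m}_\infty<\infty$.
For each $z\in\bar E$ we also have $F_{N_m}(z)\to f(z)$ in mean square
by~\eqref{eq:error}, so $F(z)=f(z)$ almost surely.
\end{proof}

The original test is phrased in terms of the real and imaginary parts of
$f=x+jy$. Let $K_r^n$ and $K_i^n$ be the covariance matrices of $x$ and $y$ at
$z_1,\dots,z_n$. The matrix $R^n$ is invertible because the Vandermonde vectors
$v_{z_1},\dots,v_{z_n}$ are linearly independent.

\begin{corollary}[The test of Devonport, Seiler, and Arcak]
\label{cor:dsa}
Let $f=x+jy$ be a mean-zero Gaussian z-domain process with $k$ and $\tilde k$
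continuous. Suppose that $x$ and $y$ each satisfy a bound of the
form~\eqref{eq:log}, with their own constants, and that
\begin{equation}
  \label{eq:trace}
  M_r:=\sup_n\trace K_r^n(R^n)^{-1}<\infty,\qquad
  M_i:=\sup_n\trace K_i^n(R^n)^{-1}<\infty .
\end{equation}
Then the conclusions of Theorem~\ref{thm:main} hold.
\end{corollary}

\begin{proof}
Adding the two increment bounds gives~\eqref{eq:log} for $f$, with the smaller
exponent and a sufficiently small $\delta\le1/e$. The eigenvalues of the
positive semidefinite matrix $(R^n)^{-1/2}K_r^n(R^n)^{-1/2}$ are at most its
trace, so $K_r^n\preceq M_rR^n$. Likewise $K_i^n\preceq M_iR^n$. Therefore
\[
  K^n\preceq K^n+(K^n)^*=2(K_r^n+K_i^n)\preceq2(M_r+M_i)R^n,
\]
which is~\eqref{eq:dom}.
\end{proof}

The proof of the test is now complete. The next two remarks explain why we
stated Theorem~\ref{thm:main} with~\eqref{eq:dom} in place of~\eqref{eq:trace}.

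\begin{remark}
\label{rem:constant}
Read literally, \eqref{eq:trace} admits only processes that are constant in $z$.
Indeed, it allows us to apply Lemma~\ref{lem:series} to $x$ alone, so that
$x(z)=\sum_{n\ge0}b_nz^{-n}$. Since $x$ is real,
$b_n^*=2^n\int x(2e^{j\theta})e^{-jn\theta}\,d\mu=0$ for $n\ge1$. The same holds
for $y$. This gives a still shorter proof of Corollary~\ref{cor:dsa}, but one
that says nothing about dynamical systems. The natural repair
of~\eqref{eq:trace} is $\sup_n\trace K^n(R^n)^{-1}<\infty$. This also
implies~\eqref{eq:dom}, by the same eigenvalue bound, so Theorem~\ref{thm:main}
proves the repaired test as well.
\end{remark}

\begin{remark}
\label{rem:necessary}
For continuous $k$, condition~\eqref{eq:dom} is necessary for an $H_\infty$
version $F$ to exist. The realizations of such a version have expansions
$F(z)=\sum_{n\ge0}h_nz^{-n}$ on $E$. Parseval's identity on the circles
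$|z|=\rho>1$ gives
\[
  M:=\E\sum_{n=0}^\infty|h_n|^2
  =\lim_{\rho\downarrow1}\int k(\rho e^{j\theta},\rho e^{j\theta})\,d\mu<\infty .
\]
By the Cauchy--Schwarz inequality,
$|\sum_lc_lF(z_l)|^2\le(\sum_n|h_n|^2)\,\norm{\sum_lc_lv_{z_l}}_{\ell^2}^2$.
Taking expectations yields~\eqref{eq:dom}.
\end{remark}

\section{Hermitian Stationary Processes}
\label{sec:stationary}

A process is \emph{Hermitian stationary} if
$k(e^{j\theta},e^{j\phi})=k(e^{j(\theta-\phi)},1)$ for all $\theta,\phi$. It is
\emph{conjugate symmetric} if, almost surely, $f(z^*)=f(z)^*$ for all $z$. For
mean-zero Gaussian processes with both properties and continuous covariances,
the second theorem of \citet{DSA22}, restated as Theorem 2.6 of \citet{DSA23},
asserts that the $H_\infty$ property is equivalent to
\begin{equation}
  \label{eq:cov}
  k(z,w)=\sum_{n=0}^\infty a_n^2(zw^*)^{-n},\qquad
  \tilde k(z,w)=\sum_{n=0}^\infty a_n^2(zw)^{-n}
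\end{equation}
with $a_n\ge0$ and $\sum_na_n<\infty$. The 2022 proof identifies membership in
$H_\infty$ with bounded-input bounded-output (BIBO) stability, that is, with
absolute summability of the impulse response. The latter property is strictly
stronger, and it is the one that the summability of the $a_n$ characterizes.

Either side of the asserted equivalence implies~\eqref{eq:dom}. For the
$H_\infty$ property this is Remark~\ref{rem:necessary}, and under~\eqref{eq:cov}
we may take $M=\sup_na_n^2$. The following statement therefore addresses both
directions. Its stability criterion is a special case of a known one for
Gaussian impulse responses, recalled by \citet[Section 3]{PB}.

\begin{theorem}
\label{thm:stationary}
Let $f$ be a mean-zero Gaussian z-domain process that is Hermitian stationary
and conjugate symmetric, and suppose that $k$ is continuous and
satisfies~\eqref{eq:dom}. Then~\eqref{eq:cov} holds with $a_n\ge0$ and
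$\sum_na_n^2<\infty$, and $f(z)=\sum_nh_nz^{-n}$ in mean square on $\bar E$,
where the $h_n\sim\mathcal N(0,a_n^2)$ are real and independent. If
$\sum_na_n<\infty$, then $\sum_n|h_n|<\infty$ almost surely, and the series
defines an $H_\infty$ version of $f$. Otherwise $\sum_n|h_n|=\infty$ almost
surely.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:series} gives
$h_n=\rho^n\int f(\rho e^{j\theta})e^{jn\theta}\,d\mu$ for $\rho>1$, and
continuity extends this to $\rho=1$. Conjugate symmetry and the substitution
$\theta\mapsto-\theta$ show that $h_n$ is real. For $n\ne m$, the substitution
$\theta\mapsto\theta+\phi$ gives
\[
  \E[h_nh_m^*]=\iint k(e^{j(\theta-\phi)},1)\,e^{j(n\theta-m\phi)}
  \,d\mu(\theta)\,d\mu(\phi)=0 .
\]
The $h_n$ are jointly Gaussian, so they are independent. With
$a_n=\norm{h_n}_2$, we have
$\sum_na_n^2=\lim_{\rho\downarrow1}k(\rho,\rho)=k(1,1)$. By orthogonality,
\eqref{eq:series} then converges in mean square uniformly on $\bar E$. It equals
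$f$ there by continuity, and~\eqref{eq:cov} follows.

The increasing sums $S_N=\sum_{n\le N}|h_n|$ have mean
$\sqrt{2/\pi}\sum_{n\le N}a_n$ and variance at most $k(1,1)$. If the means are
bounded, then $\lim_NS_N$ is almost surely finite, and the series for $f$
converges uniformly on $\bar E$ almost surely. If the means diverge, Chebyshev's
inequality gives $S_N\to\infty$ in probability, and monotonicity makes the
divergence almost sure.
\end{proof}

A classical random series separates the two notions of stability. Its continuity
goes back to \citet{PZ}, and also follows from Theorem~\ref{thm:main}.

\begin{example}[Harmonic $H_\infty$ process]
\label{ex:harmonic}
Let $f(z)=\sum_{n\ge1}w_nz^{-n}/n$ in mean square, where the $w_n$ are
independent standard real Gaussians. The covariances are continuous and have the
form~\eqref{eq:cov} with $a_0=0$ and $a_n=1/n$, so~\eqref{eq:dom} holds with
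$M=1$. For $0<t=|\theta-\phi|\le1$, splitting the sum at $n=1/t$ gives
\[
  \E|f(e^{j\theta})-f(e^{j\phi})|^2
  \le\sum_{n=1}^\infty\min\Bigl(t^2,\frac4{n^2}\Bigr)\le9t,
\]
which implies~\eqref{eq:log}. The version supplied by Theorem~\ref{thm:main} is
a Hermitian stationary $H_\infty$ process. It is conjugate symmetric because it
is continuous and the symmetry holds almost surely at each point. Yet the $a_n$,
which are determined by $k$, are not summable.
\end{example}

\section{Conclusion}

For a mean-zero Gaussian process with continuous covariance, domination by the
$H_2$ kernel provides an impulse response. The logarithmic increment bound then
makes a subsequence of its Fej\'er means converge uniformly to an $H_\infty$
version of the process. This proves the test of \citet{DSA22}, both as stated
and in the repaired form of Remark~\ref{rem:constant}, and it adds continuity up
to the circle and a finite expected gain. The resulting systems need not be BIBO
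stable, as Example~\ref{ex:harmonic} shows. For the stationary processes of
Theorem~\ref{thm:stationary}, almost sure BIBO stability holds exactly when
$\sum_na_n<\infty$.

\end{document}
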